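# Goal Costs and Problem Hardness: Resolution and DPLL Proofs for the Sequenced Pigeon Hole Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** To show that a plan is optimal, a SAT solver must often show that several goals do not fit into the available time steps. Hoffmann, Gomes and Selman modelled this, for goals of one step each, by a temporal pigeon hole problem. We ask what happens when the goals have arbitrary costs $c_1\ge\dots\ge c_q$, with $q\ge2$, and compete only for $m-1$ time steps, where $m=\sum_i c_i$. For the encoding that tracks each goal by a unary counter, we determine the best-case proof size for every cost vector, up to constant factors in the exponent. Resolution needs size $\prod_i(1+c_i)^{\Theta(1)}$, which is polynomially related to the number of states. DPLL needs size $2^{\Theta(\sum_{i\ge2}\log^2(1+c_i))}$, up to factors polynomial in $m$. In particular, two goals can force superpolynomial DPLL proofs even when one of them takes almost all the time. The resolution bounds and the DPLL lower bound also hold for a Graphplan-style encoding of a STRIPS version of the problem, in which only directly conflicting actions exclude each other.

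## 1. Introduction

A SAT-based planner establishes that a plan of length $m$ is optimal by refuting a formula that encodes $m-1$ steps. Some of these formulas are refuted at once, while others of the same size are out of reach. One would like to read the difference off the planning task.

Hoffmann, Gomes and Selman [12] proposed a parameter for this purpose. Their *AsymRatio* is the cost of the most expensive goal divided by $m$. In most of their benchmark domains, high values go with small search trees. They traced the hardness of a synthetic domain with low values to the *temporal pigeon hole problem* TPHP, whose pigeons are goals and whose holes are time steps.

### 1.1. Goal Costs

Every goal of TPHP needs a single step. It is remarked in [12] that Logistics leads to a "sequenced" variant, where a pigeon needs a sequence of holes, but that variant is not defined or analyzed there. The structured pigeon hole formulas of [12] do let a pigeon demand several holes, but only one pigeon may do so.

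We ask the following question. *If every goal has its own cost, and the goals compete for nothing but time, which function of the costs is the proof size?*

AsymRatio uses only the largest cost and the sum of the costs. The usual pigeon hole argument uses only the number of goals. Neither is enough, and the answer depends on whether the solver can reuse derived clauses.

### 1.2. Results Overview

We define a formula $SEQ(c)$ for each cost vector $c_1\ge\dots\ge c_q\ge1$ with $q\ge2$. It coincides with TPHP when all costs are 1. Put

$$H_1=\sum_{i=1}^q\log(1+c_i),\qquad H_2=\sum_{i=2}^q\log^2(1+c_i).$$

The shortest resolution refutation of $SEQ(c)$ has size $2^{\Theta(H_1)}$. Since $2^{H_1}$ counts the possible states of progress, resolution gains at most a polynomial over enumerating those states. The shortest DPLL refutation has size $2^{\Theta(H_2)}$, up to factors polynomial in $m$. Note that the most expensive goal does not occur in $H_2$.

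The constants are absolute, so the results cover any mixture of cheap and expensive goals. Some examples, for growing $m$, are:

| Costs | AsymRatio | Resolution | DPLL |
|---|---|---|---|
| $1,\dots,1$ | $1/m$ | $2^{\Theta(m)}$ | $2^{\Theta(m)}$ |
| $q\le\sqrt m$ equal costs | $1/q$ | $m^{\Theta(q)}$ | $m^{\Theta(q\log m)}$ |
| $m-\sqrt m,1,\dots,1$ | $1-1/\sqrt m$ | $2^{\Theta(\sqrt m)}$ | $2^{\Theta(\sqrt m)}$ |
| $m-\sqrt m,\sqrt m$ | $1-1/\sqrt m$ | $m^{\Theta(1)}$ | $m^{\Theta(\log m)}$ |

We also define a STRIPS version, $DUTY(c)$, encoded with only direct conflicts between actions. All the bounds except the DPLL upper bound are proved for it as well.

Section 2 discusses related work and Section 3 fixes notation. Section 4 defines the formulas and presents the bounds. Section 5 compares them with AsymRatio, and Section 6 concludes. The longer proofs are outlined in the text and given in full in Appendix A.

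## 2. Related Work

The closest work is [12], which reduces TPHP to the onto functional pigeon hole problem. With Haken's bound [10], this gives $2^{\Omega(q)}$ for our formulas. We know of no earlier superpolynomial bound for them that grows with the individual costs. Domshlak et al. [7] study how abstraction changes resolution proof size in planning. Helmert and Röger [11] show that heuristic search must expand many states in simple domains, even with nearly perfect heuristics. Our resolution bound is a statement of that kind for SAT solvers.

In proof complexity, counting is known to be hard when the constraints are arranged on an expander [1, 16]. Recent work covers position-indexed cycle formulas on expanders [20] and parity constraints encoded in two unrelated orders [6]. Our counters all run in the same order, and there may be only two of them.

Atserias, Lauria and Nordström [2] construct formulas with refutations of width $O(k)$ that require size $n^{\Omega(k)}$. Their formulas have tree-like refutations of size $n^{O(k)}$. For fixed $q$ and equal costs, ours have refutations of width $O(q)$, require size $m^{\Omega(q)}$, and require tree-like size $m^{\Omega(q\log m)}$. Much larger gaps between the two proof systems are known for other formulas [5]. Our aim is to determine both sizes throughout one family.

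We borrow several ideas. Hiding a small hard formula at a random place in a large one comes from [2, 3]. Our adversary plays a proof game [18] in the cops-and-robber form used for Tseitin formulas [8], on a flow formula of the kind studied in [1]. Collecting logarithmic cost at logarithmically many scales is the pattern of the Fork lower bound [9]. The DPLL upper bound uses multiplicative weights [14], as is common in noisy binary search.

## 3. Preliminaries

Logarithms have base 2. The size of a resolution refutation is its number of clauses. A DPLL refutation is a branching tree in which unit propagation (UP) yields the empty clause at every leaf. Its size is its number of nodes. Clause learning with restarts and best-case decisions is polynomially equivalent to resolution [17].

A *decision tree* for a CNF branches on variables until a clause is falsified. It yields a resolution refutation that is no larger. A DPLL refutation with $S$ nodes, over $V$ variables, yields a decision tree with at most $(2V+1)S$ nodes, by turning each propagation into a branching.

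We use two published facts.

**Fact 1.** Resolution refutations of TPHP with $q$ pigeons have size $2^{\Omega(q)}$.

Indeed, by [12, Section 5.1], such a refutation becomes one of the onto functional pigeon hole formula, with at most $q^2+q$ steps for each old step. That formula requires size $2^{\Omega(q)}$ [10, 4]; see also [19].

**Fact 2.** There is $h>0$ such that, for every $n\ge1$, some 3-regular bipartite multigraph $E_n$ with $n$ vertices on each side has at least $3h\min(|S|,2n-|S|)$ edges leaving each vertex set $S$.

This follows from the bipartite Ramanujan multigraphs of [15] and the spectral bound on edge expansion.

## 4. Analyzing Goal Costs in Synthetic Domains

### 4.1. Domain Definition

Let $T=m-1$. The formula $SEQ(c)$ has variables $x_i(t)$ for $1\le t\le T$, saying that pigeon $i$ gets step $t$. It also has variables $p_{i,j}(t)$ for $1\le j\le c_i$ and $1\le t<T$, saying that $i$ gets at least $j$ of the first $t$ steps. We use the constants $p_{i,0}(t)=1$ and, for $j\ge1$, $p_{i,j}(0)=0$ and $p_{i,j}(T)=1$. For $1\le t\le T$, $1\le j\le c_i$ and $k\ne i$, the clauses are:

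1. $\neg x_i(t)\vee\neg x_k(t)$
2. $\neg p_{i,j}(t)\vee p_{i,j}(t-1)\vee x_i(t)$
3. $\neg p_{i,j}(t)\vee p_{i,j-1}(t-1)$
4. $\neg p_{i,j}(t)\vee p_{i,j-1}(t)$

Clauses (1) are the *mutex clauses*. Clauses (2)–(4) form a sequential counter in the style of Sinz [21].

The STRIPS version has facts $done_{i,j}$ and $mode_i$, all initially false. The action $work_{i,j}$ requires $done_{i,j-1}$ if $j>1$. It adds $done_{i,j}$ and $mode_i$, and deletes all other modes. The goals are the facts $done_{i,c_i}$. Goal $i$ costs $c_i$, the optimal plan length is $m$, and AsymRatio is $c_1/m$.

$DUTY(c)$ is the $T$-step encoding of this task from [12, Section 3], with the weaker of the two notions of incompatibility described there. Its variables are actions at time steps, including NOOPs, which require and add a single fact. An action is present at a step if all its preconditions have achievers present one step earlier. Clauses demand such an achiever for each precondition of an executed action, and an achiever at step $T$ for each goal. Two actions are mutex if one deletes a precondition or add effect of the other. Thus work actions are mutex exactly when they serve different goals.

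### 4.2. Resolution

**Theorem 4.1 (Resolution LB).** *Every resolution refutation of $SEQ(c)$ or $DUTY(c)$ has size $2^{\Omega(H_1)}$.*

The proof fixes a random schedule, except for a few steps that remain contested between pairs of pigeons. One pigeon is a step short, and can pass the shortage on by taking a contested step from another. The contests form an expander, so some clause of the refutation must constrain many of them. A counter literal can constrain all contests of pigeon $i$ at once, but only if it nearly matches the random progress of $i$. This has probability $c_i^{-\Omega(1)}$, so many different clauses are needed.

**Theorem 4.2 (Resolution UB).** *$SEQ(c)$ and $DUTY(c)$ have resolution refutations of size $2^{O(H_1)}$.*

*Proof.* Let $y$ range over the integer vectors with $0\le y\le c$. Write $|y|$ for the sum of the entries and $e_k$ for a unit vector. Indices range over the support of $y$. As usual, deriving a subclause suffices.

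For $SEQ(c)$, we derive $C_y=\bigvee_i\neg p_{i,y_i}(t)$, where $t=|y|-1$, by induction on $t$. For $t=0$ the clause is true, and $C_c$ is empty. Resolve $C_{y-e_k}$ with (3) for pigeon $k$ and with (2) for the others. This gives $D_k=C_y\vee\bigvee_{i\ne k}x_i(t)$. The mutex clauses turn $D_k$ into $C_y\vee\neg x_k(t)$. Resolving the latter clauses with any one $D_k$ gives $C_y$. Each $y$ takes $O(q^2)$ steps, and $q\le H_1$.

For $DUTY(c)$ and $|y|>t$, let $C(t,y,k)$ forbid that, at step $t$, $done_{k,y_k}$ is achieved by work and every other $done_{i,y_i}$ by its NOOP. We allow $k=0$, meaning NOOPs only, and put $e_0=0$. Absent actions count as false, so these clauses are true for $t=1$.

For $t>1$, put $y'=y-e_k$. The precondition clauses turn $C(t-1,y',0)$ into $C(t,y,k)\vee\bigvee_i work_{i,y'_i}(t-1)$. Together with the mutex clauses, they turn $C(t-1,y',i)$ into $C(t,y,k)\vee\neg work_{i,y'_i}(t-1)$. This yields $C(t,y,k)$. The same steps, applied to the goal clauses and the clauses $C(T,c,\cdot)$, yield the empty clause. The total size is $O(q^3m2^{H_1})$, and $m\le2^{H_1}$. ∎

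### 4.3. DPLL

**Theorem 4.3 (DPLL LB).** *Every DPLL refutation of $SEQ(c)$ or $DUTY(c)$ has size at least $m^{-O(1)}2^{\Omega(H_2)}$.*

Here the contests are spread over a hierarchy of time intervals. Whenever the shortage is about to be trapped, it escapes into a smaller interval. In effect, pigeon $i$ must be located at $\Omega(\log c_i)$ scales, at a price of $\Omega(\log c_i)$ bits each. Resolution can forget the earlier locations, whereas along a branch of a tree the prices add up.

**Theorem 4.4 (DPLL UB).** *$SEQ(c)$ has a DPLL refutation of depth $O(H_2+\log m)$, hence of size $m^{O(1)}2^{O(H_2)}$.*

The refutation shrinks a time window that contains more work than steps. Halving the window each time would be too slow, because a cheap pigeon might be examined $\log m$ times. We instead cut near a weighted median of the pigeons' remaining work.

For unit costs, the best DPLL size is $2^{\Theta(q)}$. The standard pigeon hole formula requires $q^{\Omega(q)}$ [13], so the temporal variables do help.

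## 5. Goal Asymmetry Revisited

Let $g=m-c_1=(1-\text{AsymRatio})\,m$.

**Corollary 5.1 (SEQ, polynomial proofs).** *A family of formulas $SEQ(c)$ has resolution refutations of size polynomial in $m$ iff $H_1=O(\log m)$. It has such DPLL refutations iff $H_2=O(\log m)$. The latter holds if $g=O(\log m)$, and it requires $g\le2^{O(\sqrt{\log m})}$. Neither condition on $g$ can be improved.*

*Proof.* The equivalences follow from Section 4. Clearly $H_2=O(g)$. Also $H_2\ge\max(q-1,\log^2(1+c_2))$ and $g\le(q-1)c_2$, so $H_2=\Omega(\log^2(1+g))$. For $g\le m/2$, the vectors $(m-g,1,\dots,1)$ and $(m-g,g)$ attain the two extremes. ∎

So AsymRatio may tend to 1 while DPLL proofs remain superpolynomial. The intuition that asymmetry helps is nevertheless correct here, if asymmetry is measured on the whole cost vector. For vectors of equal length and sum, $c$ *majorizes* $c'$ if $\sum_{i\ge k}c_i\le\sum_{i\ge k}c'_i$ for all $k$.

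**Corollary 5.2 (SEQ, monotonicity).** *Let $c$ majorize $c'$. If $SEQ(c')$ has a resolution (DPLL) refutation of size $S$, then $SEQ(c)$ has a resolution (DPLL) refutation of size $(mS)^{O(1)}$.*

*Proof.* For smooth increasing concave $f$, we have $f(c_i)-f(c'_i)\le f'(c'_i)(c_i-c'_i)$. The factors $f'(c'_i)$ are nonnegative and nondecreasing in $i$. Summation by parts gives $\sum_{i\ge k}f(c_i)\le\sum_{i\ge k}f(c'_i)$. Apply this to $\log(1+x)$ with $k=1$, and to $\log^2(2+x)$ with $k=2$. For $x\ge1$, the latter function is concave and is $\Theta(\log^2(1+x))$. ∎

## 6. Conclusions and Further Directions

For goals that compete only for time and are tracked by unary counters, the cost vector determines the best-case proof size. Resolution pays for the sum of the logarithms of the costs. DPLL pays for the sum of their squares, with the most expensive goal left out.

The results have limits. The constants in our lower bounds are small, so they do not predict runtimes on benchmarks. We have no matching DPLL upper bound for $DUTY$. Finally, our adversary executes several actions for the same goal in one step. The lower bounds therefore do not cover the encoding of [12] in which all non-NOOP actions are mutex. Nor do they cover the further mutex clauses that a planning graph derives. Extending them to these encodings is a natural next step.

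## Appendix A. Proofs

Sections A.1–A.3 develop the tools shared by the two lower bounds. They treat $SEQ$ and $DUTY$ together.

### A.1. Near-Plans

**Lemma 1.** *Every resolution refutation of either formula has size at least $\max(m,2^{\Omega(q)})$.*

*Proof.* For each $t$, schedule the work so that two different pigeons share step $t$ and every other step is used once. This falsifies only a mutex clause of step $t$. So a refutation contains a mutex clause for each of the $m-1$ steps, as well as the empty clause.

Next, give the first $m-q$ steps to the pigeons, $c_i-1$ to pigeon $i$, and set the variables of these steps accordingly. At later steps, set the counters or NOOPs of the stages $j<c_i$ to 1, and their work actions to 0. Set all NOOPs of modes to 0. What remains is TPHP with $q$ pigeons. Restrictions do not enlarge refutations, so Fact 1 applies. ∎

A *near-plan* gives each step an *owner* and has one *ghost* $(v,\tau)$, consisting of a pigeon and a time $\tau<T$. Pigeon $v$ owns $c_v-1$ steps, and every other pigeon $i$ owns $c_i$. The *progress* $\pi_i(t)$ is the number of steps up to $t$ owned by $i$, plus one if $i=v$ and $t\ge\tau$. A near-plan assigns

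$$x_i(t)=[i\text{ owns }t],\qquad p_{i,j}(t)=[\pi_i(t)\ge j],\qquad w_{i,j}(t)=x_i(t)\wedge p_{i,j}(t).$$

In $DUTY$, we identify $work_{i,j}(t)$ with $w_{i,j}(t)$, and the NOOP for $done_{i,j}$ at step $t$ with $p_{i,j}(t-1)$. The NOOPs of modes are 0. All near-plans used below satisfy $\pi_i(t)\le t$, so absent actions would receive the value 0.

Away from the ghost, progress rises by one exactly at owned steps. Hence:

> (∗) Every falsified clause contains a variable $p_{v,j}(t)$ or $w_{v,j}(t)$ of value 1, with $t\in\{\tau,\tau+1\}$ and $j=\pi_v(t)$.

Indeed, in $SEQ$ only (2) and (3) can fail, and only for $(i,j,t)=(v,\pi_v(\tau),\tau)$. In $DUTY$, only three precondition clauses can fail: that of the NOOP for $done_{v,\pi_v(\tau)}$ at step $\tau+1$, and those of $work_{v,\pi_v(t)}(t)$ for $t=\tau,\tau+1$.

### A.2. Random Frames

The pairs of pigeons $(2k-1,2k)$ are called *couples*. For a constant $a$, an *$a$-layout* consists of:

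- a set of couples, each with an integer *weight* $\ell\ge1$, and a pigeon $v_0$ in one of them;
- a sequence of *sites*, which each couple of weight $\ell$ partitions into at most $2^{a\ell}$ intervals, its *cells*;
- *gates*, each located at a site and having two different pigeons of these couples as its *ends*.

Gates come in twins, with the same site and ends. A pigeon of weight $\ell$ is an end of at most $a\ell$ gates in each of its cells. The *demand* of a pigeon is half its number of gates, plus one for $v_0$.

Let $A$ be a large integer constant. For a couple of weight $\ell$, put $L=2^{A\ell}$ and $K=4a\ell2^{a\ell}+1$, and assume that both members have cost at least $L^2$. A random *frame* fills the time axis site by site, as follows.

1. For each couple whose $u$-th cell starts at the site, append its $u$-th *ramp* of $L+1$ steps. The first $s_u$ steps go to its first member and the rest to its second. The *shift* $s_u$ is uniform in $\{1,\dots,L\}$.
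2. Then, for each gate at the site, append a *block* of four steps. One uniformly chosen step is left *open*. Each of the others goes to a uniformly chosen end of the gate.

All choices are independent. After the last site, append a *tail* that brings the number of fixed steps of each pigeon $i$ to $c_i$ minus its demand. This is possible because $2^{a\ell}L+K\le L^2$ for large $A$. The demands sum to the number of gates plus one, so there are exactly $m-1$ steps.

A near-plan *extends* the frame if it keeps the fixed owners, gives each open step to an end of its gate, and has its ghost on a pigeon of the layout at the first step of a block. An *initial* extension gives one gate of each twin to each end and puts the ghost on $v_0$. The first ramp has two owners, so every extension satisfies $\pi_i(t)\le t$.

The *span* of a couple's $u$-th cell starts just after its $u$-th ramp. It ends with the last step of its next ramp or, for the last cell, just before the tail. Let $b_i(t)$ count the ramp steps of $i$ up to $t$. Within the spans, every extension satisfies

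$$b_i(t)\le\pi_i(t)\le b_i(t)+K.$$

Call $p_{i,j}(t)$ *live in a cell* of $i$'s couple if $t$ is in its span and $1\le j-b_i(t)\le K$. Call $x_i(t)$ *live at a gate* if $t$ is its open step and $i$ is one of its ends. The frame determines all $x$- and $p$-variables that are not live.

A *record* is a set of literals. Given an extension satisfying the record, each literal has *obstacles*:

- A literal on a live $x$- or $p$-variable has that variable's gate or cell as its obstacle.
- A literal on $w_{i,j}(t)$ has none if $p_{i,j}(t)$ is not live and equals 0. Otherwise it has the obstacle, if any, of $x_i(t)$. If moreover $x_i(t)=1$, it also has the obstacle, if any, of $p_{i,j}(t)$.
- Other literals have none.

Suppose we change the extension without changing the owner of an obstacle gate, or the progress of a couple's members within the span of one of its obstacle cells. Then the record stays satisfied and keeps its obstacles. By (∗), a record that falsifies a clause has the ghost's cell as an obstacle.

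A gate weighs 1, and a cell has the weight of its couple. The weight of a record under an extension is the total weight of its distinct obstacles.

**Lemma 2.** *For all $a$ and $\eta>0$, the following holds if $A$ is large enough. For every $a$-layout with $n$ couples, every record $R$ and every $B$, the probability that the frame has an extension satisfying $R$ with weight at least $B$ is at most $2^{\eta n-B}$.*

*Proof. Cells.* Fix the $u$-th cell of a couple and a member $i$. Among the literals of $R$ on $p_{i,j}(t)$ or $w_{i,j}(t)$ with $t$ in the span, consider these values of $j-b_i(t)$, ignoring empty ranges:

- the maximum over positive literals;
- the minimum over negative $p$-literals and over negative $w$-literals at ramp steps owned by $i$;
- for each step $t$ in the block of a gate with end $i$, the minimum over negative $w$-literals at $t$.

The two members give at most $4+8a\ell$ numbers. Call the cell *exposed* if one of them lies in $[1,K]$.

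Under any extension satisfying $R$, an obstacle cell is exposed. For a positive live literal, the maximum is at least 1 by liveness and at most $K$ by satisfaction. For a negative one, the corresponding minimum is at most $K$ by liveness and at least 1 by satisfaction. In the third case this uses that $i$ owns $t$, which is required for the literal to make the cell an obstacle.

Exposure depends only on the couple's shifts $s_1,\dots,s_{u+1}$. With all shifts but $s_u$ fixed, each of the numbers is a constant plus or minus $s_u$. So exposure has conditional probability at most $\delta=(4+8a\ell)K/L$.

Let $Y_u=2^{(2a+1)\ell}$ if the cell is exposed, and $Y_u=1$ otherwise. Condition on the even shifts and reveal the odd ones in order. This gives

$$\mathbf E\prod_{u\text{ odd}}Y_u^2\le\left(1+2^{(4a+2)\ell}\delta\right)^{2^{a\ell}}\le2^\eta$$

for large $A$, uniformly in $\ell\ge1$. The same holds for even $u$. By Cauchy–Schwarz and the independence of the couples, the product $Y$ over all cells of all couples has $\mathbf EY\le2^{\eta n}$.

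*Gates.* Now fix all shifts. Call a step $t$ of a block *named* if, for an end $i$ of its gate, $R$ contains a literal on $x_i(t)$, a positive literal $w_{i,j}(t)$, or a literal $\neg w_{i,j}(t)$ with $j\le b_i(t)$. Such a literal dictates which of the two ends owns $t$.

For a gate $\gamma$, let $X_\gamma=0$ if some named fixed step has an owner contradicting such a literal. Otherwise let $X_\gamma=2$ if the open step is named, and $X_\gamma=1$ if not. With $k$ named steps,

$$\mathbf EX_\gamma\le(1-k/4)\,2^{-k}+2\,(k/4)\,2^{1-k}=(1+3k/4)\,2^{-k}\le1.$$

The blocks are independent, so $\mathbf E\left[Y\prod_\gamma X_\gamma\right]\le2^{\eta n}$.

Suppose an extension satisfies $R$. Then no $X_\gamma$ is 0. Consider an obstacle gate that lies in no exposed cell of either end. Its open step is named. This is immediate unless the responsible literal is some $\neg w_{i,j}(t)$. In that case the minimum at $t$ is at most $K$, hence at most 0 because the cell is not exposed.

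Each exposed cell accounts for its own weight $\ell$ and for at most $2a\ell$ gates. Hence $2^{\text{weight}}\le Y\prod_\gamma X_\gamma$, and Markov's inequality gives the claim. ∎

### A.3. Moving the Ghost

A *gate graph* is obtained from some $E_n$ by merging groups of vertices on the same side and doubling every edge. Its edges will be gates. The volume of a vertex set is the sum of its degrees. The total volume is $\mathrm{vol}=12n$, and no single vertex has more than half of it. Every cut has at least $h$ times as many edges as the smaller of its two volumes.

Direct each gate toward the owner of its open step. The ghost's pigeon can *steal* an outgoing gate: it takes the open step, and the ghost passes to the former owner, at the first step of that block. The result is again an extension of the frame, and the edge is reversed.

Initially twins point in opposite directions. Steals then follow a walk, so at most two more edges enter any vertex set than leave it.

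Put $\varepsilon=h/80$. The ghost is *free for* a set $M$ of gates if the vertices it can reach by directed paths avoiding $M$ have volume at least $0.9\,\mathrm{vol}$.

**Lemma 3.** *Let $\mathrm{vol}\ge1/\varepsilon$ and $|M'|\le\varepsilon\,\mathrm{vol}$. Deleting $M'$ leaves a strongly connected component of volume at least $0.9\,\mathrm{vol}$. Moreover, a ghost free for some $M$ can become free for $M'$ by steals outside $M$.*

*Proof.* Call $S$ closed if all edges leaving it are in $M'$. Its cut then has at most $2|M'|+2\le4\varepsilon\,\mathrm{vol}$ edges. So $S$ or its complement has volume at most $\mathrm{vol}/20$. Adding strong components in reverse topological order gives a chain of closed sets from the empty set to the whole graph. One addition must raise the volume from at most $0.05\,\mathrm{vol}$ to at least $0.95\,\mathrm{vol}$.

A ghost free for $M$ can reach this component while avoiding $M$. Stealing along a shortest such path reverses no edge inside the component. ∎

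From now on, $\eta=\varepsilon/4$.

### A.4. Resolution Lower Bound

*Proof of Theorem 4.1.* Take $A$ from Lemma 2 for $a=6$. Give couple $k$ the weight $\ell_k=\lfloor(\log c_{2k})/(2A)\rfloor$, omitting couples of weight 0, and let $W=\sum_k\ell_k$. Since $c_{2k+1}\le c_{2k}$, we have $H_1=O(\log m+q+W)$. By Lemma 1, it suffices to prove the bound $2^{\Omega(W)}$. We may assume $W>4\ell_1/\varepsilon$, since otherwise $W=O(\log m)$.

Use one site, and thus one cell per couple. In $E_W$, merge $\ell_k$ left vertices into pigeon $2k-1$ and $\ell_k$ right vertices into pigeon $2k$. The resulting gate graph defines a 6-layout, with $v_0$ arbitrary.

For a set of obstacles, let $M$ consist of the obstacle gates and of all gates at the couples whose cell is an obstacle. Then $|M|$ is at most 12 times the weight of the obstacles.

The record of a clause consists of the negations of its literals. Suppose a refutation has fewer than $2^{\varepsilon W/4}$ clauses. There are at most $W$ couples. By Lemma 2, in some frame all these records weigh less than $\varepsilon W/2$ under all satisfying extensions.

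We walk from the empty clause toward the axioms. We maintain an extension that falsifies the current clause and whose ghost is free for that clause's set $M$. An initial extension does this for the empty clause.

Let the current clause be a resolvent on the variable $y$. Literals on $y$ can have at most one gate and one cell as obstacles. Add both to the current obstacles, obtaining a set $M'\supseteq M$. The weight is now at most $\varepsilon W/2+\ell_1+1\le\varepsilon W$, so Lemma 3 makes the ghost free for $M'$.

These steals change no obstacle gate, and they affect only pigeons whose cell is not an obstacle. So the clause stays false and keeps its obstacles. Move to a premise that is now false. Its record is contained in the old record plus a literal on $y$, so the invariant is preserved.

At an axiom, the ghost's cell is an obstacle by (∗). Then the ghost can reach only its own vertex, which contradicts its being free. ∎

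### A.5. DPLL Lower Bound

*Proof of Theorem 4.3.* Both formulas have $O(m^2)$ variables, so it suffices to prove the bound $2^{\Omega(H_2)}$ for decision trees. Fix an integer $C\ge\max(10,1/\varepsilon)$, and take $A$ from Lemma 2 for $a=18C$.

**Selecting couples.** Give couple $k$ as weight the largest $\ell\in\{1,2,4,\dots\}$ with $2^{2A\ell}\le c_{2k}$. Omit it if there is none. The couples of equal weight form a *class*. Discard at most half of each nonempty class so that its size $n_\ell$ is a power of two, and put $P_\ell=n_\ell\ell^2$.

Let $\rho(\ell,\ell')=\min(\ell/\ell',\ell'/\ell)$. Keep class $\ell$ if $P_\ell\ge\rho(\ell,\ell')P_{\ell'}$ for all $\ell'$. For any $\ell$, a class $\ell'$ maximizing $\rho(\ell,\ell')P_{\ell'}$ is kept, because $\rho(\ell,\ell'')\ge\rho(\ell,\ell')\rho(\ell',\ell'')$. Also $\sum_\ell\rho(\ell,\ell')\le3$. So the kept classes have total $P\ge\frac13\sum_\ell P_\ell$, and $H_2=O(q+P)$. By Lemma 1, it suffices to prove the bound $2^{\Omega(P)}$ when $P>0$.

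For kept classes $\ell<\ell'$, the selection rule gives

$$1\le\frac{n_\ell\,\ell}{n_{\ell'}\,\ell'}\le(\ell'/\ell)^2.\tag{†}$$

List the kept classes by increasing weight, repeating class $\ell$ exactly $\ell$ times. These are the *levels* $0,\dots,N-1$. Repeat the last class once more as level $N$. Let $\ell(r)$ be the weight of the class at level $r$, and put $W_r=n_{\ell(r)}\ell(r)$. The $W_r$ are nonincreasing powers of two, and $\sum_{r<N}W_r=P$.

The *team* of level $r$ consists of the first members of its couples if $r$ is even, and of the second members if $r$ is odd. Consecutive teams are disjoint.

**The layout.** Build an ordered tree with its root at level 0, in which each node of level $r<N$ has $CW_r/W_{r+1}$ children. The leaves are the sites, and we identify a node with its interval of leaves. The cells of a couple are the nodes at the last level of its class.

For a node $I$ of level $r<N$, form a gate graph $G_I$ from $E_{CW_r}$:

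- Merge groups of $C\ell(r)$ left vertices into vertices $(i,I)$, for $i$ in team $r$.
- Merge groups of $\ell(r+1)$ right vertices into vertices $(k,J)$, for $k$ in team $r+1$ and $J$ a child of $I$.

A gate between $(i,I)$ and $(k,J)$ has ends $i$ and $k$. Its site $z(J)$ is $J$ itself if $J$ is a leaf, and otherwise the leftmost leaf below the second child of $J$. Choose $v_0$ in team 0.

This is an $a$-layout. The last level $r$ of class $\ell$ is less than $2\ell$. By (†), that level has $C^rW_0/W_r\le C^{2\ell}\ell^2\le2^{a\ell}$ nodes. A cell $Q$ contains $z(J)$ for at most one proper ancestor $J$ of $Q$. So a pigeon's gates in its cell $Q$ come from at most three graphs: those of $Q$, of the parent of $Q$, and of the parent of that $J$. In each graph they meet a single vertex of the pigeon, of degree at most $6C\ell$.

**Loads.** Attach an obstacle cell to its node, and an obstacle gate of $G_I$ to $I$. The *load* of a node is the total weight attached to it and its descendants.

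A vertex $(i,J)$ is *blocked* if a cell of $i$'s couple within $J$ is an obstacle. Let $M_I$ consist of the gates of $G_I$ that are obstacles or meet a blocked vertex. A cell blocks at most one vertex on each side of $G_I$, so $|M_I|\le12C\cdot\mathrm{load}(I)$. Thus Lemma 3 applies to $M_I$ whenever $\mathrm{load}(I)\le\varepsilon W_r$.

The ghost is *at* $(i,J)$ if it is on pigeon $i$, in a block whose site lies in $J$. A steal from there changes $\pi_i$ only between two blocks in $J$, hence only within spans of cells in $J$. It changes the former owner's progress only within the stolen gate's block. So steals outside $M_I$ preserve the current record and its obstacles.

**The adversary.** Fix any frame and start from an initial extension. We follow the decision tree, whose nodes carry the records of the answers given so far.

When a variable is queried, we add its obstacles one at a time, and may move the ghost just before each addition. For a $w$-variable the gate comes first. Its owner is then frozen and determines whether the cell follows. Finally, we answer with the variable's current value.

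We maintain a node $I$ of level $r<N$, initially the root, such that:

- $\mathrm{load}(I)\le\varepsilon W_r$;
- the ghost is at a vertex of $G_I$ and is free for $M_I$;
- no gate in the graph of a proper descendant of $I$ has been stolen.

If the next obstacle keeps the load within its bound, we apply Lemma 3 and stay at $I$.

Otherwise, if $r+1<N$, we move to a child $J$ before adding the obstacle. We exclude three kinds of children.

1. Those for which fewer than half of the vertices $(k,J)$ are reachable by the ghost. At most a fraction $0.2$ of the right vertices is unreachable, so this excludes a fraction of at most $0.4$.
2. Those of load greater than $\varepsilon W_{r+1}/2$. There are at most $2W_r/W_{r+1}$ of these, a fraction of $2/C$.
3. The child whose subtree receives the new obstacle, a fraction of at most $1/C$.

Some child $J$ remains. By Lemma 3, $G_J-M_J$ has a strong component containing at least $0.9$ of the volume, and hence at least $0.8$ of the vertices $(k,J)$. One of these is reachable in $G_I-M_I$. We move the ghost there and add the obstacle. The invariant now holds for $J$. The weight attached in the subtree of $I$, but outside that of $J$, exceeds

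$$\varepsilon W_r-\varepsilon W_{r+1}/2\ge\varepsilon W_r/2.$$

If $r+1=N$, we instead finish answering the query and stop. The load of $I$ then exceeds $\varepsilon W_r$.

By (∗), a record that falsifies a clause blocks the ghost's vertex. So no leaf of the decision tree is reached while the invariant holds, and the process must pass through all $N$ levels. The weights counted at different levels are attached to disjoint sets of nodes. The final record therefore weighs at least $\varepsilon P/2$.

Thus, in every frame, some node of the decision tree has a record of weight at least $\varepsilon P/2$ under some satisfying extension. There are at most $P$ couples, so by Lemma 2 the tree has at least $2^{\varepsilon P/4}$ nodes. ∎

### A.6. DPLL Upper Bound

**Lemma 4.** *Consider a list of $n\ge13\log(Z+1)$ unknown values in $\{1,\dots,Z\}$. With $n$ questions of the form "is this value at most $z$?", one can find $z_0$ such that at least $n/6$ entries are at most $z_0$ and at least $n/6$ are at least $z_0$.*

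*Proof.* Give each $z\in\{0,\dots,Z\}$ weight 1. For each entry in turn, ask whether it is at most a weighted median $z^*$. If it is, halve the weights of all $z\ge z^*$. If not, halve those of all $z\le z^*$. Each answer multiplies the total weight by at most $3/4$.

Let $\alpha(z)$ and $\beta(z)$ count the halvings of $z$ of the first and second kind. At least $\alpha(z)$ entries are at most $z$, and at least $\beta(z)$ exceed $z$. From $2^{-\alpha(z)-\beta(z)}\le(Z+1)(3/4)^n$ we get $\alpha(z)+\beta(z)\ge n/3$. Since $\alpha(0)=\beta(Z)=0$, there is a least $z_0$ with $\alpha(z_0)\ge n/6$, and $z_0\ge1$. Then $\beta(z_0-1)\ge n/6$. ∎

*Proof of Theorem 4.4.* Call the pairs $(i,j)$ with $1\le j\le c_i$ *jobs*. A *timetable* assigns each job a time $\theta(i,j)\in\{1,\dots,T\}$, nondecreasing in $j$. We ask whether $\theta(i,j)\le t$ by branching on $p_{i,j}(t)$. We skip the question if all timetables consistent with the earlier answers agree on it. So some timetable is always consistent. A statement is *known* if it holds in all consistent timetables.

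**Reaching a conflict.** Suppose $\theta(i,j)=t$ is known. The latest consistent timetable shows that either $t=T$, or some answer was $p_{i,j'}(t)=1$ with $j'\ge j$. The earliest shows that either $t=1$, or some answer was $p_{i,j'}(t-1)=0$ with $j'\le j$. So UP on (4) gives $p_{i,j}(t)=1$ and $p_{i,j}(t-1)=0$.

If two jobs of different pigeons are known to have the same time, (2) and (1) now give a conflict. If they belong to one pigeon, they may be taken to be consecutive, and (3) gives a conflict. It remains to find two such jobs.

**Splitting windows.** A *window* is an interval of $D$ steps together with, for each $i$, a run of $r_i\ge0$ consecutive jobs known to lie in it, where $\sum_i r_i>D$. Initially we take all steps and all jobs. Put

$$\lambda_i=\lceil\log(1+r_i)\rceil,\qquad\Lambda=\sum_{i\ge2}\lambda_i,\qquad\Phi=\lceil\log D\rceil+\sum_{i\ge2}\lambda_i^2.$$

We can split the interval at any point and obtain a window on one of the two sides, using at most $\Lambda+1$ questions. Binary search divides the runs of the pigeons $i\ge2$. Suppose the left side needs $k$ further jobs to have more jobs than steps. If $k\le0$, take the left side, and if $k>r_1$, take the right side. Otherwise ask whether the $k$-th job in the run of pigeon 1 lies on the left. If so, its first $k$ jobs overload the left side. If not, its last $r_1-k+1$ jobs overload the right side.

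**A round.** Let $D>1$. If $\Lambda=0$, split in the middle. This lowers $\Phi$ with at most one question.

Otherwise divide the interval into $Z=\min(2^\Lambda,D)$ parts of nearly equal length. For each $i\ge2$ with $r_i>0$, list the $\lceil r_i/2\rceil$-th job of its run $26\lambda_i$ times. The value of an entry is the index of the part containing the job. Since $26\Lambda\ge13\log(Z+1)$, Lemma 4 gives a part $z_0$. Splitting at its ends yields a window that is this part, lies before it, or lies after it. The round takes $O(\Lambda)$ questions.

If the new window is part $z_0$, then either it has length 1, or $\lceil\log D\rceil$ has dropped by at least $\Lambda$. In the other two cases, pigeons whose $\lambda_i$ sum to at least $\Lambda/6$ retain at most $\lfloor r_i/2\rfloor$ jobs each. For each of them, $\lambda_i^2$ drops by at least $\lambda_i$.

So every round but the last lowers $\Phi$ by a constant fraction of its number of questions. Initially $\Phi=O(H_2+\log m)$, and the last round takes $O(H_2+1)$ questions. We end with a window of length 1, which contains two jobs known to have the same time. ∎
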